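\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\ub}{\overline{u}}
\newcommand{\ut}{\tilde{u}}
\newcommand{\Pb}{\overline{\Pi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Approximate Kron Reduction of Graph Laplacians with Bounded Nonlinearity Can Require Doubly Exponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a doubly exponential lower bound on the number of nodes needed to imitate a nonlinear graph Laplacian at $t$ terminals. We consider networks whose edge laws are odd and have slopes between $1/k$ and $k$. The replacement network is arbitrary, except that its slopes must also lie in a fixed range of this kind. Error is measured in the terminal energy, for voltages in $[-1,1]$, relative to its largest value there. When $k=1$, Kron reduction gives an exact replacement with $t$ nodes. For every fixed $k>1$ we show that accuracy $t^{-5}$ can require $2^{2^{\Omega(t/\log t)}}$ nodes, and that $2^{2^{O(t\log t)}}$ always suffice. For every $C$ there is also a fixed accuracy at which $\exp((\log t)^C)$ nodes can be required. The hard networks can be built from linear edges and rescaled copies of any one nonlinear law in the class. The proof shows that very large networks can store exponentially many bits in their terminal behavior, while the localization of electrical flows limits an $n$-node network to a power of $\log n$.
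\end{abstract}

\noindent\textbf{General Terms:} Graph Laplacian, Kron reduction, Vertex sparsification, Nonlinear networks

\section{Introduction}

The theory of fast Laplacian solvers, which grew out of the work of Spielman and Teng \cite{st}, draws on two kinds of operations. The first improves a solution on a fixed graph, as in the cycle updates of Kelner et al.\ \cite{kosz}. The second makes the graph smaller by eliminating nodes, as in approximate Gaussian elimination \cite{ks}. Elimination rests on a fact known in circuit theory as Kron reduction \cite{db}: seen from $t$ terminals, a linear network of any size behaves exactly like a network on those $t$ nodes. Friedman and Landsberg \cite{fl} showed that cycle updates continue to work when the current on an edge is a nonlinear function of the voltage drop, with slope between $1/k$ and $k$. They suggested that more of the linear theory should extend to these nonlinear Laplacians. In this paper we ask whether Kron reduction does.

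The energy of such a network is within a factor $k$ of a linear one, so one might hope that a small error and a moderate number of extra nodes would be enough. This hope fails for every nonlinear law in the class. More precisely, let $\epsilon$ be the allowed error in the terminal energy, relative to its full scale on voltages in $[-1,1]$, and let the replacement network have slopes between $1/\kappa$ and $\kappa$. For small $\epsilon$ and $t\geq\epsilon^{-1/5}$ we construct networks for which the number $n$ of nodes in any replacement satisfies
$$\ln\ln n\;\geq\;\frac{c\,\epsilon^{-1/5}\,\ln\ln(16\,t\,\epsilon^{1/5})}{\kappa\ln(\kappa/\epsilon)},$$
where $c>0$ depends only on the law used (Theorem~\ref{thm:main}). For fixed $\kappa$ and $\epsilon=t^{-5}$ this is doubly exponential in $t/\log t$, which is tight up to logarithmic factors in the second exponent. For fixed $\kappa$ and a small enough constant $\epsilon$ it is already superpolynomial in $t$.

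A bound of this size cannot come from the information in the terminal energy alone, since a table with $2^{O(t\log t)}$ entries describes it to accuracy $t^{-5}$. Our analysis shows instead that networks are a very inefficient way to store that information. We first construct networks whose energies at $2^{\Omega(t)}$ fixed inputs can be raised or lowered independently. We then show that networks with $n$ nodes can do this for only $(\log n)^{O(\kappa\log(\kappa/\epsilon))}$ inputs, whatever their weights and laws. The second step holds because the equations are easy to solve: a few iterations of a linear solver suffice, and each iteration is nearly local.

\section{Related Work}

Solving a single nonlinear Laplacian system is a convex flow problem, and almost linear time algorithms for broad classes of these are now known \cite{cklpps}. Much less is known about reduction. Van der Schaft, Besselink and Huijzer \cite{sbh} give conditions under which a nonlinear network reduces exactly to its terminals. Klimm et al.\ \cite{kprs} show that for the power law of gas networks no fixed number of edges gives exact reductions, even with three terminals. The closest work to ours is a recent preprint \cite{power}, which extends this to other power laws and also gives a lower bound for approximate reduction, again with three terminals. Power laws do not have bounded slopes, so these results are not formally comparable with ours, and they do not address growth in the number of terminals.

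The same question for cuts leads to mimicking networks. Exact ones exist with $2^{2^t}$ nodes \cite{hknr}, and $2^{\Omega(t)}$ nodes can be necessary \cite{kr,khr}. A doubly exponential lower bound is known for those obtained by contraction \cite{kpz}. Approximate versions for multicommodity flows are studied in \cite{agk,ct}. We know of no earlier doubly exponential lower bound for an approximate reduction in which the replacement graph can be chosen freely.

Our proof borrows three ideas. Correctors come from homogenization \cite{blp}. The localization of electrical flows is due to Schild, Rao and Srivastava \cite{srs}. Bounding Rademacher averages one layer at a time is standard in the theory of neural networks (e.g., \cite{bm,nts}).

\section{Model and Reductions}

A \emph{law with nonlinearity $k\geq1$} is an odd function $h:\R\to\R$ all of whose difference quotients lie in $[1/k,k]$. Its energy is $\psi(v)=\int_0^v h$. We have $|h(v)|\leq k|v|$ and
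\begin{equation}\label{eq:tangent}
0\;\leq\;\psi(v')-\psi(v)-h(v)(v'-v)\;\leq\;\tfrac k2(v'-v)^2 .
\end{equation}
A \emph{rescaled copy} of $h$ is a law $v\mapsto h(Rv)/R$ with $R>0$. It has the same nonlinearity, and its energy is $\psi(Rv)/R^2$. A \emph{linear edge} has the law $h(v)=v$.

A \emph{network with nonlinearity $k$} is a finite undirected graph $G=(V,E)$ with weights $w_{ij}>0$, laws $h_{ij}$ with nonlinearity $k$, and a set $T\subseteq V$ of $t$ terminals. Its Laplacian is
$$(Lu)_i=\sum_{j:(i,j)\in E}w_{ij}h_{ij}(u_i-u_j).$$
This is the model of \cite{fl}, without the additional conditions on $h'$ imposed there. Our hard networks satisfy those conditions whenever the law they are built from does. Parallel edges can be merged by averaging their laws. Loops and components without terminals play no role and are discarded.

For terminal voltages $x\in\R^T$ the \emph{terminal energy} is
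$$\Psi_G(x)=\min\Big\{\sum_{(i,j)\in E}w_{ij}\psi_{ij}(u_i-u_j)\;:\;u|_T=x\Big\}.$$
The minimizer solves $(Lu)_i=0$ for $i\notin T$, and truncation shows that $|u|_\infty\leq|x|_\infty$. The function $\Psi_G$ is convex, and its gradient is the vector of terminal currents. Let $S$ be the Schur complement onto $T$ of the linear Laplacian with the same weights. Then
\begin{equation}\label{eq:linear}
\tfrac1{2k}\,x^\top Sx\;\leq\;\Psi_G(x)\;\leq\;\tfrac k2\,x^\top Sx .
\end{equation}
The \emph{full scale} $\|G\|$ is the maximum of $\Psi_G$ on $[-1,1]^T$. By convexity it is attained on $\{\pm1\}^T$.

We say that a network $H$ with the same terminals is an \emph{$\epsilon$-reduction} of $G$ if
$$|\Psi_H(x)-\Psi_G(x)|\leq\epsilon\|G\|\qquad\text{for all }x\in[-1,1]^T .$$
The other nodes, the weights and the laws of $H$ need not be related to those of $G$. Note that this is a weak requirement. It follows from the multiplicative guarantee $|\Psi_H-\Psi_G|\leq\epsilon\Psi_G$. It also follows, by integration, if the terminal currents agree to within $\epsilon\|G\|$ in $\ell_1$ on the cube. Our lower bounds therefore apply to both of these notions.

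\section{Smoothing}

Both of our constructions use the cubes of a fine grid in a Euclidean space as nodes. We write $[z]$ for the half-open cube containing $z$. We regard a potential $u$ on these nodes as a function on the whole space, constant on each cube and zero on unused cubes.

It is convenient to specify edges at random. A \emph{random edge} stands for one edge for each outcome of positive probability, with its weight multiplied by that probability. The total energy of these edges is then an expectation.

Throughout, $Z$ is a random point whose coordinates are independent with density $\rho(v)=\frac{35}{32}(1-v^2)^3$ on $[-1,1]$. For a locally bounded measurable function $u$ we write $\ub(z)=\Ex\,u(z+Z)$.

\begin{lemma}\label{lem:smooth}
The function $\ub$ is twice continuously differentiable and $|\nabla\ub(0)|_2^2\leq11\,\Ex\,u(Z)^2$. If $|u|\leq1$, then its derivatives in any direction $\xi$ satisfy
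$$|\partial_\xi\ub|\leq3|\xi|_1,\qquad|\partial^2_\xi\ub|\leq9|\xi|_1^2 .$$
\end{lemma}
\begin{proof}
The density $\rho$ is twice continuously differentiable on $\R$, so we may put the derivatives on the density of $Z$. The last two bounds then follow from $\int|\rho'|<3$ and $\int|\rho''|<9$. For the first, note that $\partial_i\ub(0)=-\Ex[u(Z)\rho'(Z_i)/\rho(Z_i)]$. The variables $\rho'(Z_i)/\rho(Z_i)$ are independent, with mean $0$ and variance $\int\rho'^2/\rho=21/2$. Bessel's inequality completes the proof.
\end{proof}

\section{Correctors}\label{sec:correctors}

We now construct networks that store one bit for each of many inputs. Fix a law $h$ with nonlinearity $k$, integers $d,r\geq2$, and positive numbers $\lambda_1,\dots,\lambda_d$. With independent uniform signs $a_b$, define
\begin{equation}\label{eq:beta}
\lambda=\sum_b\lambda_b,\qquad\nu^2=\sum_b\lambda_b^2,\qquad\beta=\Ex\Big[a_1\cdots a_d\;h\Big(\sum_b\lambda_ba_b\Big)\Big].
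\end{equation}
For a linear law $\beta=0$. In this section we assume that $\beta\neq0$.

The terminals are the pairs $(b,\tau)\in[d]\times\{\pm1\}^r$, so there are $d2^r$ of them. For each of the $r^d$ sequences $J\in[r]^d$ we define an input $x^J$ by
$$x^J_{(b,\tau)}=\tau_{J_b}.$$
Next, let $a\in\{\pm1\}^{d\times r}$ be uniformly random, and put
$$g_J=\sum_b\lambda_ba_{bJ_b},\qquad\chi_J=\prod_ba_{bJ_b}.$$
If $J'\neq J$, then $\chi_{J'}$ contains a sign that does not appear in $g_J$. Thus
\begin{equation}\label{eq:orth}
\Ex[\chi_J\,h(g_J)]=\beta,\qquad\Ex[\chi_{J'}\,h(g_J)]=0\quad\text{for }J'\neq J .
\end{equation}

The idea is to arrange that under input $x^J$ the voltage drop on a random edge is proportional to $g_J$. By (\ref{eq:orth}), adding a multiple of $\chi_J$ to these drops would lower the energy, while adding other products $\chi_{J'}$ would not. The pattern $\chi_J$ is not a difference of potentials on an ordinary lattice. However, it becomes one if we give the lattice an extra coordinate and let each edge move by $\chi_J$ in that coordinate. We are free to include or omit this coordinate for each $J$.

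Formally, let $A\subseteq[r]^d$ and let $\eta$ be the reciprocal of a large integer. We use the grid of side $\eta^3$ in $\R^{d\times r}\times\R^A$. We write points as $(p,q)$ and put $Z=(P,Q)$, independent of $a$. Define
$$\xi=\big(\eta^3a,\;\eta^2(\chi_J)_{J\in A}\big),\qquad R=\lambda\eta^{-3},\qquad K=44k^3\lambda^2\nu^2/\beta^2 ,$$
and note that $\xi$ is a vector of the grid. The network $G_A$ consists of two random edges.
\begin{enumerate}
\item The first joins $[Z]$ to $[Z+\xi]$. It has weight $R^2$ and law $h(Rv)/R$.
\item The second, which we call the \emph{anchor}, is a linear edge of weight $K$ from $[Z]$ to a terminal $(b,\tau)$. Here $b$ is chosen with probability $\lambda_b/\lambda$, independently of $Z$. Given $Z$ and $b$, the signs $\tau_i$ are independent with means $P_{bi}$.
\end{enumerate}
The energy of a potential $u$ on the cubes, with input $x$, is therefore
\begin{equation}\label{eq:GA}
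\frac K2\,\Ex\big(u(Z)-x_{(b,\tau)}\big)^2+\Ex\,\psi\big(R\,(u(Z+\xi)-u(Z))\big).
\end{equation}

\begin{lemma}\label{lem:store}
For all sufficiently small $\eta$ there is a number $\Theta$ such that, for every $A$ and $J$, we have $\|G_A\|\leq K/2$ and
$$\Psi_{G_A}(x^J)\leq\Theta-\frac{\beta^2}{8k}\quad\text{if }J\in A,\qquad\Psi_{G_A}(x^J)\geq\Theta+\frac{\beta^2}{8k}\quad\text{if }J\notin A.$$
\end{lemma}
\begin{proof}
Taking $u=0$ in (\ref{eq:GA}) gives $\|G_A\|\leq K/2$. Now fix $J$. The constants in $O(\cdot)$ below may depend on $k,d,r$, $\beta$ and the $\lambda_b$, but not on $\eta$. Let $\ell(p)=\sum_b\lambda_bp_{bJ_b}/\lambda$. Given $Z$, the sign $x^J_{(b,\tau)}$ has mean $\ell(P)$. So the first term of (\ref{eq:GA}) equals
$$\frac K2\big(1-\Ex\,\ell(P)^2\big)+\frac K2\,\Ex\big(u(Z)-\ell(P)\big)^2 .$$
The number $\Theta_0=\frac K2(1-\Ex\,\ell(P)^2)+\Ex\,\psi(g_J)$ does not depend on $J$, $A$ or $\eta$.

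First suppose that $J\in A$. On each cube let $u$ be the value at its lowest corner of the linear function
$$\ell(p)-\frac{\eta\beta}{k\lambda}\,q_J .$$
The second term here is the corrector. We have $u(Z)-\ell(P)=O(\eta)$. Since $\xi$ is a grid vector, we also have exactly
$$R\,(u(Z+\xi)-u(Z))=g_J-\beta\chi_J/k .$$
By (\ref{eq:tangent}) and (\ref{eq:orth}),
$$\Ex\,\psi(g_J-\beta\chi_J/k)\leq\Ex\,\psi(g_J)-\frac{\beta^2}{k}+\frac{\beta^2}{2k}.$$
Hence $\Psi_{G_A}(x^J)\leq\Theta_0-\beta^2/(2k)+O(\eta^2)$.

Now suppose that $J\notin A$, and let $u$ be the minimizer, so that $|u|\leq1$. Put $\delta=\nabla_p\ub(0)-\nabla\ell$. Smoothing does not change the linear function $\ell$, so Lemma~\ref{lem:smooth} applied to $u-\ell$ gives
$$\frac K2\,\Ex\big(u(Z)-\ell(P)\big)^2\geq\frac K{22}|\delta|_2^2 .$$
Since $|\xi|_1=O(\eta^2)$, Taylor's theorem and Lemma~\ref{lem:smooth} yield
$$R\,(\ub(\xi)-\ub(0))=g_J+\lambda\langle\delta,a\rangle+\sum_{J'\in A}c_{J'}\chi_{J'}+O(\eta),$$
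where the numbers $c_{J'}=\lambda\eta^{-1}\partial_{q_{J'}}\ub(0)$ do not depend on $a$. We apply the lower bound in (\ref{eq:tangent}) at $v=g_J$, and average first over $Z$ and then over $a$. This shows that the second term of (\ref{eq:GA}) is at least
$$\Ex\,\psi(g_J)+\lambda\,\Ex[h(g_J)\langle\delta,a\rangle]+\sum_{J'\in A}c_{J'}\,\Ex[h(g_J)\chi_{J'}]-O(\eta).$$
The sum over $J'$ vanishes by (\ref{eq:orth}). By Cauchy--Schwarz, $|\Ex[h(g_J)\langle\delta,a\rangle]|\leq k\nu|\delta|_2$. Combining these estimates and minimizing over $|\delta|_2$ gives
$$\Psi_{G_A}(x^J)\geq\Theta_0+\frac K{22}|\delta|_2^2-k\lambda\nu|\delta|_2-O(\eta)\geq\Theta_0-\frac{\beta^2}{8k}-O(\eta).$$
Taking $\Theta=\Theta_0-5\beta^2/(16k)$ completes the proof.
\end{proof}

After dividing all weights by $K/2$, the networks have full scale at most $1$, and the margin in Lemma~\ref{lem:store} becomes
\begin{equation}\label{eq:margin}
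\frac{\beta^2}{4kK}=\frac{\beta^4}{176\,k^4\lambda^2\nu^2}.
\end{equation}
Note that it does not depend on $r$, or on the number of correctors.

\section{Nonlinear Laws}

It remains to make the margin large. As an example, take the law from \cite{fl} with slope $1/k$ on $[-1,1]$ and slope $1$ elsewhere. Let $d\geq3$ be odd and let every $\lambda_b$ be $1$. On odd integers $h(v)=v-(1-1/k)\operatorname{sgn}(v)$, so $\beta$ is a multiple of the top Fourier coefficient of the majority function:
$$|\beta|=\Big(1-\frac1k\Big)\,2^{1-d}\binom{d-1}{(d-1)/2}\geq\frac{1-1/k}{\sqrt{2d}} .$$
The margin (\ref{eq:margin}) is then of order $d^{-5}$. In this example we can also give the anchors the law $h(Rv)/R$, since this changes the energies by only $O(K/R)$. Every edge of $G_A$ then has the same law.

The same order of margin can be obtained from any law that is not linear.

\begin{lemma}\label{lem:law}
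Let $h$ be a law that is not of the form $v\mapsto\mathrm{const}\cdot v$. There are $c,C>0$ such that for every sufficiently large odd $d$ one can choose $\lambda_1,\dots,\lambda_d>0$ with
$$\lambda\leq Cd,\qquad\nu^2\leq Cd,\qquad|\beta|\geq c/\sqrt d .$$
\end{lemma}
\begin{proof}
Since $h$ is odd, Lipschitz and not linear, it is not a polynomial. Thus the support of its distributional Fourier transform $\hat h$ contains some $\omega_0>0$. Let $m=d-1$, which is even, and for $\theta>0$ define
$$f_\theta(\mu)=\Ex\big[a_1\cdots a_m\,h(\mu+\theta(a_1+\dots+a_m))\big].$$
This function is odd in $\mu$, and averaging over $a_1$ shows that $|f_\theta|\leq k\theta$. By oddness, $f_\theta(\mu)$ is the value of $\beta$ for the choice $(\lambda_1,\dots,\lambda_d)=(\theta,\dots,\theta,\mu)$. Its Fourier transform is $(i\sin\theta\omega)^m\,\hat h(\omega)$.

Fix a smooth $\zeta\geq0$ with compact support in $(0,\infty)$ and $\zeta(\pi/(2\omega_0))>0$. For $\omega>0$ let
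$$W_m(\omega)=\sqrt m\int\zeta(\theta)\sin^m(\theta\omega)\,d\theta=\int\omega^{-1}\zeta(y/\omega)\,\sqrt m\,\sin^m(y)\,dy .$$
As $m\to\infty$ through even values, the measure $\sqrt m\sin^m(y)\,dy$ converges on bounded sets to point masses of size $\sqrt{2\pi}$ at the odd multiples of $\pi/2$. In the last integral, derivatives in $\omega$ fall only on $\omega^{-1}\zeta(y/\omega)$. So $W_m$ converges with all its derivatives, locally uniformly on $(0,\infty)$, to a smooth function $W$ with $W(\omega_0)>0$.

Since $\omega_0$ is in the support of $\hat h$, there is a smooth $\varphi$, compactly supported where $W>0$, with $\langle\hat h,W\varphi\rangle\neq0$. Then
$$\sqrt m\iint\zeta(\theta)\,f_\theta(\mu)\,\hat\varphi(\mu)\,d\mu\,d\theta=\pm\langle\hat h,W_m\varphi\rangle$$
is bounded away from $0$ for large $m$. The function $\hat\varphi$ decays faster than any power, so the region $|\mu|>\sqrt m$ contributes $o(1)$. It follows that $|f_\theta(\mu)|\geq c/\sqrt m$ for some $\theta$ in the support of $\zeta$ and some $0<\mu\leq\sqrt m$. This choice satisfies all three bounds.
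\end{proof}

\section{Localization}

We now turn to the limits of small networks. Let $H$ have nonlinearity $\kappa$, $t\geq4$ terminals, and at most $n$ nodes. Orient its edges arbitrarily and define $(Bu)_e=\sqrt{w_e}\,(u_i-u_j)$ for $e=(i,j)$. We will use the following result.

\begin{theorem}[Schild, Rao and Srivastava {\cite[Theorem 1.5]{srs}}]\label{thm:srs}
For any weighted graph on $n$ nodes, the entrywise absolute value of the orthogonal projection onto the range of $B$ has spectral norm $O(\log^2n)$. The constant does not depend on the weights.
\end{theorem}

Let $U=\{Bu:u|_T=0\}$, let $\Pi$ be the orthogonal projection onto $U$, and let $\Pb$ be its entrywise absolute value. The space $U$ is the range of $B$ for the graph in which all terminals are identified. Loops in that graph give zero rows and columns. Splitting an edge into parallel edges conjugates $\Pb$ by an isometry. So Theorem~\ref{thm:srs} gives, for an absolute constant $C_0$,
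\begin{equation}\label{eq:Lambda}
\|\Pb\|\leq\Lambda:=C_0\ln^2n .
\end{equation}

We need a similar bound for the way the inputs enter. For $s\in T$, let $\pi_s$ be the linear harmonic extension of the indicator of $s$. These functions are nonnegative and sum to $1$. Let $M$ be the matrix with columns $B\pi_s$. Then
$$Mx\perp U\qquad\text{and}\qquad\{Bu:u|_T=x\}=Mx+U.$$
Define $\alpha_e=\sum_s|M_{es}|$. The next estimate is close to \cite[Proposition 3.2]{srs}.

\begin{lemma}\label{lem:input}
$|\alpha|_2^2\leq4\kappa\ln(t+1)\,\|H\|$.
\end{lemma}
\begin{proof}
For an edge $e=(i,j)$ put $y_s=\pi_s(i)+1/t$ and $z_s=\pi_s(j)+1/t$, so that $\sum_s(y_s+z_s)=4$. By Cauchy--Schwarz and the inequality between the logarithmic and arithmetic means,
$$\Big(\sum_s|y_s-z_s|\Big)^2\leq4\sum_s\frac{(y_s-z_s)^2}{y_s+z_s}\leq2\sum_s(y_s-z_s)(\ln y_s-\ln z_s).$$
Multiplying by $w_e$ and summing over the edges yields
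$$|\alpha|_2^2\leq2\sum_s\big\langle B^\top B\pi_s,\;\ln(1+t\pi_s)\big\rangle .$$
The first vector in the inner product vanishes off $T$, and the second vanishes on $T\setminus\{s\}$. So the inner product equals $S_{ss}\ln(1+t)$, where $S$ is the linear Schur complement of $H$. Finally, averaging (\ref{eq:linear}) over $x\in\{\pm1\}^T$ gives $\operatorname{tr}S\leq2\kappa\|H\|$.
\end{proof}

\section{Capacity}

We use these bounds to place $\Psi_H$ near a class of functions that does not depend on the graph. Let $\Sigma$ be the set of $1$-Lipschitz functions $\sigma$ on $[-1,1]$ with $\sigma(0)=0$. On $[-1,1]^T$, let $\F_0$ be the convex hull of the functions $\pm x_s$. Let $\F_{l+1}$ be the convex hull of $\{\sigma\circ f:\sigma\in\Sigma,\ f\in\F_l\}$. These classes are convex, symmetric and increasing in $l$, and their members take values in $[-1,1]$. In particular, a linear combination $\sum_ic_if_i$ of members of $\F_l$ lies in $c\,\F_l$ whenever $c\geq\sum_i|c_i|$.

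\begin{lemma}\label{lem:unroll}
Let $0<\epsilon\leq1/2$ and put
$$D=\lceil\kappa\ln(4\kappa^2/\epsilon)\rceil,\qquad\Gamma=8\kappa^2\ln(t+1)\,(1+3\Lambda)^{2D}.$$
If $\|H\|\leq2$, then there is $f\in\F_{D+1}$ with $|\Psi_H-\Gamma f|\leq\epsilon$ on $[-1,1]^T$.
\end{lemma}
\begin{proof}
Let $F_e(v)=w_e\psi_e(v/\sqrt{w_e})$ and $F(\gamma)=\sum_eF_e(\gamma_e)$. Each $F_e'$ is a law with nonlinearity $\kappa$. So $F$ is $(1/\kappa)$-strongly convex and $\kappa$-smooth, and $\Psi_H(x)$ is its minimum on $Mx+U$. Let $\gamma^*$ be the minimizer.

We run Nesterov's accelerated gradient method on this affine space. Starting from $\gamma^{-1}=\gamma^0=Mx$, it computes
$$z^l=\gamma^l+\frac{\kappa-1}{\kappa+1}(\gamma^l-\gamma^{l-1}),\qquad\gamma^{l+1}=z^l-\frac1\kappa\Pi\nabla F(z^l).$$
Its standard guarantee \cite[Theorem 3.18]{bubeck} is
$$0\leq F(\gamma^D)-F(\gamma^*)\leq\kappa\,|\gamma^0-\gamma^*|_2^2\,e^{-D/\kappa}.$$
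We have $\gamma^*-\gamma^0=\Pi\gamma^*$ and $|\gamma^*|_2^2\leq2\kappa\Psi_H(x)\leq4\kappa$. So the error is at most $4\kappa^2e^{-D/\kappa}\leq\epsilon$.

It remains to show that $F(\gamma^D)$, as a function of $x$, lies in $\Gamma\F_{D+1}$. Since $z^l=Mx+\Pi z^l$, the update can be written as
$$\gamma^{l+1}_e=(Mx)_e+\sum_{e'}\Pi_{ee'}\,\sigma_{e'}(z^l_{e'}),\qquad\sigma_e(v)=v-F_e'(v)/\kappa ,$$
where each $\sigma_e$ is $1$-Lipschitz and vanishes at $0$. Define nonnegative vectors by
$$\alpha^{-1}=\alpha^0=\alpha,\qquad\alpha^{l+1}=\alpha+\Pb\,(2\alpha^l+\alpha^{l-1}).$$
We claim that $\gamma_e^l\in\alpha_e^l\F_l$. This holds for $l=0$ by the definition of $\alpha$. If it holds up to $l$, then $z_e^l\in c\,\F_l$ with $c=2\alpha_e^l+\alpha_e^{l-1}$. For $c>0$ the function $v\mapsto\sigma_e(cv)/c$ is in $\Sigma$, so $\sigma_e(z^l_e)\in c\,\F_{l+1}$. This is trivially true for $c=0$ as well. Inserting it in the update proves the claim for $l+1$.

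In the same way, $v\mapsto F_e(cv)/(\kappa c^2)$ is in $\Sigma$, and so $F(\gamma^D)\in\kappa|\alpha^D|_2^2\,\F_{D+1}$. By (\ref{eq:Lambda}) and induction, $|\alpha^D|_2\leq(1+3\Lambda)^D|\alpha|_2$. Lemma~\ref{lem:input} completes the proof.
\end{proof}

We next show that these classes cannot follow random signs. Given points $x^1,\dots,x^N\in[-1,1]^T$ and independent uniform signs $\varsigma_i$, define
$$\Rad_l=\Ex\,\sup_{f\in\F_l}\frac1N\sum_i\varsigma_if(x^i).$$
We use three standard facts (see \cite{blm}). The contraction inequality says that composing a class with one fixed $1$-Lipschitz function does not increase this average. A function of the signs that changes by at most $2/N$ when one sign is flipped is subgaussian about its mean, with variance proxy $1/N$. The expected maximum of $m$ centered variables of this kind is at most $\sqrt{2\ln(m)/N}$.

\begin{lemma}\label{lem:rad}
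$\Rad_l\leq\sqrt{2\ln(2t)/N}+5\,l\,N^{-1/3}$.
\end{lemma}
\begin{proof}
Taking convex hulls does not change the supremum. For $l=0$ it is therefore a maximum of $2t$ centered variables, and the bound follows.

For the inductive step let $m=\lceil N^{1/3}\rceil$, and divide $[-1,1]$ into $2m$ equal intervals. Let $\Sigma'\subset\Sigma$ consist of the $4^m$ functions with slope $\pm1$ on each interval. Every $\sigma\in\Sigma$ is within $2/m$ of one of these. To see this, move outward from $0$ and on each interval choose the slope that points toward $\sigma$.

For $\sigma\in\Sigma'$ let $Y_\sigma=\sup_{f\in\F_l}\frac1N\sum_i\varsigma_i\sigma(f(x^i))$. By contraction $\Ex\,Y_\sigma\leq\Rad_l$, and flipping one sign changes $Y_\sigma$ by at most $2/N$. Hence
$$\Rad_{l+1}\leq\frac2m+\Ex\max_{\sigma\in\Sigma'}Y_\sigma\leq\frac2m+\Rad_l+\sqrt{\frac{2m\ln4}{N}}\leq\Rad_l+5N^{-1/3}.\qedhere$$
\end{proof}

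Together these lemmas bound the number of bits that a network can store.

\begin{theorem}\label{thm:capacity}
Let $0<\epsilon\leq1/2$, $n\geq t\geq4$, $x^1,\dots,x^N\in[-1,1]^T$ and $\Theta\in\R$. Suppose that for every $\varsigma\in\{\pm1\}^N$ there is a network $H$ with at most $n$ nodes, nonlinearity $\kappa$ and $\|H\|\leq2$, such that
$$\varsigma_i\,\big(\Psi_H(x^i)-\Theta\big)\geq2\epsilon\qquad\text{for all }i.$$
Then $N\leq(\ln n)^{C_1\kappa\ln(\kappa/\epsilon)}$, where $C_1$ is an absolute constant.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:unroll}, for every $\varsigma$ there is $f\in\F_{D+1}$ with $\varsigma_i(\Gamma f(x^i)-\Theta)\geq\epsilon$ for all $i$. Averaging over $i$ and $\varsigma$ gives $\Gamma\Rad_{D+1}\geq\epsilon$. By Lemma~\ref{lem:rad},
$$N^{1/3}\leq\epsilon^{-1}\,\Gamma\,\big(\sqrt{2\ln(2t)}+5(D+1)\big).$$
Since $4\leq t\leq n$ and $\kappa^2/\epsilon\leq e^D$, each of the three factors is at most $(\ln n)^{O(D)}$. Finally, $D=O(\kappa\ln(\kappa/\epsilon))$.
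\end{proof}

\section{Sufficient Size}

To see how sharp the lower bound is we need an upper bound. Compactness shows that some bound independent of $G$ exists, but gives no rate. Smoothing gives an explicit one.

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\leq1$. Every network with $t$ terminals and nonlinearity $k$ has an $\epsilon$-reduction with nonlinearity $k$ and at most $\exp\exp(O(t\ln(2k/\epsilon)))$ nodes.
\end{theorem}
\begin{proof}
If $\|G\|=0$ no edges are needed, so assume that $\|G\|=1$. By (\ref{eq:linear}), $0\leq\Psi_G\leq4k^2$ on $[-2,2]^T$. By convexity, $\Psi_G$ is then $4k^2$-Lipschitz on $[-1,1]^T$ in the norm $|\cdot|_\infty$. Let $X\subset[-1,1]^T$ be the uniform grid with $\lceil32k^2/\epsilon\rceil$ intervals in each coordinate, and put
$$N=|X|\leq(34k^2/\epsilon)^t,\qquad\eta=\epsilon/(100k^2N^2).$$
Note that $N\geq\max(t,k)$.

For each node $i$ let $Y_i\in[-1,1]^X$ list its optimal potentials under the inputs in $X$. For $e=(i,j)$ let $g_e=Y_i-Y_j$. Each input has energy at most $1$, so
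\begin{equation}\label{eq:lengths}
\sum_ew_e|g_e|_1^2\leq2kN^2 .
\end{equation}
We build $H$ from $T$ and the grid of side $\eta^5$ in $\R^X$. For each $e=(i,j)$ with $g_e\neq0$, let $\theta_e=\max(1,\eta^4/|g_e|_1)$. Add a random edge from $[Y_j+\theta_eg_e+\eta Z]$ to $[Y_j+\eta Z]$, whose energy at drop $v$ is $w_e\psi_e(v/\theta_e)$. Its law is a rescaled copy of $h_e$. For each terminal $s$, add a random linear edge of weight $1/\eta$ from $s$ to $[Y_s+\eta Z]$. All these points lie in $[-2,2]^X$, so $H$ has at most $t+(5/\eta^5)^N$ nodes, which is within the stated bound.

To bound $\Psi_H$ from above, first let $x\in X$. Give each cube the coordinate of its lowest corner that is indexed by $x$. On an edge coming from $e$, the quantity $v/\theta_e$ differs from the corresponding coordinate of $g_e$ by at most $\eta^5/\theta_e\leq\eta|g_e|_1$. By (\ref{eq:tangent}), this raises the energy of $e$ by at most $2k\eta\,w_e|g_e|_1^2$. The edges at each terminal cost at most $2\eta$. So (\ref{eq:lengths}) gives
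$$\Psi_H(x)\leq\Psi_G(x)+4k^2N^2\eta+2t\eta\leq\Psi_G(x)+\epsilon/2 .$$
Any other $x$ in the cube is a convex combination of points of $X$ within distance $\epsilon/(16k^2)$. Convexity of $\Psi_H$ and the Lipschitz bound then give $\Psi_H(x)\leq\Psi_G(x)+\epsilon$.

To bound $\Psi_H$ from below, let $x\in[-1,1]^T$ and let $u$ be the minimizer in $H$. Put $\ut(z)=\Ex\,u(z+\eta Z)$ and $y_i=\ut(Y_i)$. By Lemma~\ref{lem:smooth} and scaling,
$$|\partial_\xi\ut|\leq3|\xi|_1/\eta,\qquad|\partial_\xi^2\ut|\leq9|\xi|_1^2/\eta^2.$$
In particular $|y_i-y_j|\leq3|g_e|_1/\eta$. On the random edge coming from $e$, the mean of $v/\theta_e$ is
$$\big(\ut(Y_j+\theta_eg_e)-\ut(Y_j)\big)/\theta_e.$$
If $\theta_e=1$ this equals $y_i-y_j$. Otherwise Taylor's theorem at $Y_j$ shows that it differs from $y_i-y_j$ by at most $9\theta_e|g_e|_1^2/\eta^2=9\eta^2|g_e|_1$. By (\ref{eq:tangent}), the energy of this random edge is at least
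$$w_e\psi_e(y_i-y_j)-27k\eta\,w_e|g_e|_1^2 .$$
Omitted edges have $y_i=y_j$. With $x'=y|_T\in[-1,1]^T$, Jensen's inequality shows that the terminal edges cost at least $|x'-x|_2^2/(2\eta)$. Summing, and using $\Psi_G(x')\geq\Psi_G(x)-4k^2|x'-x|_2$, we obtain
$$\Psi_H(x)\geq\Psi_G(x')+\frac{|x'-x|_2^2}{2\eta}-54k^2N^2\eta\geq\Psi_G(x)-8k^4\eta-54k^2N^2\eta\geq\Psi_G(x)-\epsilon.\qedhere$$
\end{proof}

\section{Main Result}

We can now compare the number of bits that the networks $G_A$ store with the number that their reductions are able to store.

\begin{theorem}\label{thm:main}
Let $h$ be a law with nonlinearity $k$ that is not of the form $v\mapsto\mathrm{const}\cdot v$. There is $c>0$, depending only on $h$, with the following property. For all $0<\epsilon\leq c$, $t\geq\epsilon^{-1/5}$ and $\kappa\geq1$, there is a network $G$ with $t$ terminals, built from linear edges and rescaled copies of $h$, such that the number $n$ of nodes in any $\epsilon$-reduction of $G$ with nonlinearity $\kappa$ satisfies
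$$\ln\ln n\;\geq\;\frac{c\,\epsilon^{-1/5}\,\ln\ln(16\,t\,\epsilon^{1/5})}{\kappa\ln(\kappa/\epsilon)} .$$
This remains true if accuracy is required only for inputs in $\{\pm1\}^T$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:law} there is $0<c_0\leq1$ such that, for every large odd $d$, the margin (\ref{eq:margin}) can be made at least $c_0d^{-5}$. Let $d$ be the largest odd integer that is at most $\frac14(c_0/\epsilon)^{1/5}$. If $c$ is small enough, then $d$ is large enough for Lemma~\ref{lem:law} and is at least a constant times $\epsilon^{-1/5}$. The margin is at least $3\epsilon$.

Let $r=\lfloor\log_2(t/d)\rfloor$. Since $t/d\geq4t\epsilon^{1/5}\geq4$, we have $r\geq2$ and
$$\ln(16\,t\,\epsilon^{1/5})\leq(r+3)\ln2\leq r^2 .$$
Form the networks $G_A$ of Section~\ref{sec:correctors}, normalized so that $\|G_A\|\leq1$. Add isolated terminals to bring their number to $t$, and extend each $x^J$ to these by the value $1$.

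If some $G_A$ has no $\epsilon$-reduction with nonlinearity $\kappa$, there is nothing to prove. Otherwise let $H_A$ be a smallest one, and let $n$ be the largest of their sizes. Then $\|H_A\|\leq1+\epsilon\leq2$. By Lemma~\ref{lem:store}, $\Psi_{H_A}(x^J)$ is at least $2\epsilon$ below a common threshold when $J\in A$, and at least $2\epsilon$ above it when $J\notin A$. Both statements use only inputs in $\{\pm1\}^T$. Applying Theorem~\ref{thm:capacity} with $N=r^d$ yields
$$C_1\kappa\ln(\kappa/\epsilon)\,\ln\ln n\;\geq\;d\ln r\;\geq\;\frac d2\,\ln\ln(16\,t\,\epsilon^{1/5}).$$
Taking $G$ to be a network $G_A$ for which $H_A$ has $n$ nodes gives the result.
\end{proof}

\begin{corollary}\label{cor:regimes}
Fix $1<k\leq\kappa$. Let $n(t,\epsilon)$ be the least $n$ such that every network with $t$ terminals and nonlinearity $k$ has an $\epsilon$-reduction with nonlinearity $\kappa$ and at most $n$ nodes.
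\begin{enumerate}
\item As $t\to\infty$, we have $2^{2^{\Omega(t/\log t)}}\leq n(t,t^{-5})\leq2^{2^{O(t\log t)}}$.
\item For every $C$ there is $\epsilon>0$ such that $n(t,\epsilon)\geq\exp((\ln t)^C)$ for all large $t$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, put $\epsilon=t^{-5}$ in Theorems~\ref{thm:main} and~\ref{thm:upper}. For the second, choose $\epsilon\leq c$ so small that $c\,\epsilon^{-1/5}\geq2C\kappa\ln(\kappa/\epsilon)$, and let $t$ grow in Theorem~\ref{thm:main}.
\end{proof}

Note that the construction also limits reduced models that are not networks. No function is within $\epsilon$ of two different energies $\Psi_{G_A}$. So at accuracy $t^{-5}$ any encoding of the terminal energy needs $r^d=2^{\Omega(t)}$ bits in the worst case. A table of values on the grid $X$ of Theorem~\ref{thm:upper} has $2^{O(t\log t)}$ entries. Thus, up to logarithmic factors, one exponential in Corollary~\ref{cor:regimes} is the cost of the information, and the other is the cost of storing it in a network with bounded slopes.

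\section{Concluding Remarks}

This paper has shown that two parts of the linear theory separate under nonlinearity. Iterative methods extend to laws with bounded slopes, as \cite{fl} showed, but small reductions within this class do not exist in general. The fast convergence of an iterative method is in fact what forces the reductions to be large. Our hard networks are necessarily enormous, and the result says nothing against fast solvers for a given network.

Several questions remain. For constant $\epsilon$ our lower bound is quasipolynomial in $t$ while our upper bound is doubly exponential, and we do not know the true order. The upper bound is for error relative to full scale, and we have not proved one for multiplicative error at all voltages.

The lower bound weakens as $\kappa$ grows, and at accuracy $t^{-5}$ it is trivial once $\kappa$ reaches $t$. It would be interesting to know whether strongly nonlinear elements, such as ideal diodes, allow singly exponential reductions of weakly nonlinear networks. The same question is open for reductions of power-law networks, where slopes are unbounded and our capacity bound does not apply.

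\end{document}
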